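# Statistical Prediction of Peaks Over the Record

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a record falls, its margin is an excess over a threshold set by the data themselves. We ask how much logarithmic score a forecaster of these margins must lose, over all the records among $N$ i.i.d. observations, to one who knows their distribution. We assume von Mises' condition, with extreme value index $\gamma$ and a bounded rate function. If the rate function is dominated by a negative power, the minimax expected loss is bounded for $\gamma>-1/2$, of order $(\log\log N)^2$ for $\gamma=-1/2$, and asymptotic to $\kappa(\gamma)\log N$ for $\gamma<-1/2$. The constant $\kappa(\gamma)$ is a functional of a Poisson process. It is positive exactly when $\gamma<-1/2$, and $\kappa(-1)$ is Euler's constant. For $\gamma\ge-1/2$ we find the order of the loss under every monotone bound on the rate function that tends to zero at most polynomially fast. This gives a necessary and sufficient integral test for bounded loss. A single forecaster attains the minimax loss per record, $\kappa(\gamma)$, for every $\gamma$ and without a second order condition.

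*Keywords:* Exceedances, Extreme index, Logarithmic score, Minimax regret, Predictive density, Records.

## 1 Introduction

Protection against floods, heatwaves or financial losses is often designed around the worst event seen so far. It then matters by how much that event will be surpassed. The question returns whenever the record is broken, each time further into the tail. Although data accumulate, no observation ever lies above the threshold of interest, so it is not clear that the forecasts can keep improving.

Extreme Value Theory approaches such questions through the Peaks Over a Threshold (POT) method (e.g. de Haan and Ferreira, 2006). Padoan and Rizzelli (2023, 2025) turn it into a method of probabilistic forecasting, and illustrate it with the temperature record of Milan; see also Dombry et al. (2023). They carry a fitted Generalised Pareto (GP) density to an extreme quantile by threshold stability, and bound its Hellinger error. Their bounds concern one forecast. They require $\gamma>-1/2$, a second order condition, and a number of peaks tuned to that condition.

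The classical literature on records instead predicts from earlier records within a parametric model (e.g. Dunsmore, 1983; Arnold et al., 1998). Lower bounds are known for estimating the tail index (Hall and Welsh, 1984; Drees, 1998) and the density of the maximum (Beirlant and Devroye, 1999). The value $\gamma=-1/2$ is well known to separate regular from irregular estimation of an end-point (Woodroofe, 1972; Ibragimov and Has'minskii, 1981; Hall, 1982; Smith, 1985). We are not aware of results on the best attainable accuracy along the whole sequence of records.

In this paper the threshold is the current record. Following the prequential approach of Dawid (1984), we score the forecast each time the record falls and compare the total with that of the true predictive densities. For i.i.d. data under von Mises' condition, we determine the order of the minimax regret for every real $\gamma$, and its exact constant for $\gamma<-1/2$.

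The restriction $\gamma>-1/2$ turns out to belong to the prediction problem itself. Above this value, infinitely many records can be predicted at a finite total cost, provided that the GP approximation improves fast enough, and we say exactly how fast. Below it, each record costs a fixed amount, even when the data are exactly GP with known $\gamma$ and only the location and scale are unknown.

Section 2 gives the background and introduces $\kappa(\gamma)$. Section 3 states the minimax results and describes frequentist and Bayesian forecasters. Section 4 contains examples and Section 5 some open questions. The proofs are in the supplementary material that follows.

## 2 Background

Let $X_1,X_2,\ldots$ be i.i.d. with distribution $F$ and right end-point $x^*$. Put $Q(p)=F^{\leftarrow}(1-p)$ and $V(y)=Q(e^{-y})$. We write $f_t$ for the density of the excess $X-t\mid X>t$, and $H_\gamma(x)=1-(1+\gamma x)^{-1/\gamma}$ for the GP distribution. Formulas at $\gamma=0$ are understood as limits. The Kullback–Leibler divergence is $K(f,g)=\int f\log(f/g)$. It dominates the squared Hellinger distance $\mathscr H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

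**Condition 2.1.** The function $V$ is twice continuously differentiable on $(0,\infty)$, with $V'>0$. For some $\gamma\in\mathbb R$, the rate function
$$A(v)=\frac{V''(\log v)}{V'(\log v)}-\gamma,\qquad v>1,$$
is bounded and tends to zero as $v\to\infty$.

This is von Mises' condition. The rate function is the one used by Padoan and Rizzelli (2023), but it need not be regularly varying or of constant sign. For a law such as the normal, boundedness is obtained by discarding the observations below a fixed level, which leaves the records above that level unchanged.

The scaling function $s=(1-F)/F'$ satisfies
$$s(V(y))=V'(y),\qquad s'(V(y))=\gamma+A(e^y).\tag{2.1}$$
Thus $A$ measures the departure from threshold stability, under which $s$ is linear.

An *envelope* is a nonincreasing function $\epsilon:[1,\infty)\to(0,\infty)$ such that $\epsilon(v)\to0$ and $\log(1/\epsilon(v))=O(\log v)$ as $v\to\infty$. Let $\mathcal F(\gamma,\epsilon)$ be the class of distributions satisfying Condition 2.1 with index $\gamma$ and $|A|\le\epsilon$. It contains all the laws $H_\gamma((\cdot-\mu)/\sigma)$. Every $F$ satisfying Condition 2.1 belongs to such a class, with $\epsilon(v)=\sup_{w>v}|A(w)|+1/v$.

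Let $S_1<S_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. The normalised largest observations and their spacings converge in distribution to
$$\xi_i=\frac{S_i^{-\gamma}-1}{\gamma},\qquad D_i=\xi_i-\xi_{i+1}.$$
Think of $\xi_2$ as the old record and of $D_1$ as the margin by which it falls. Writing $\mathcal L$ for a conditional law, define
$$\kappa(\gamma)=\mathbb E\,K\big(\mathcal L(D_1\mid \xi_2,\xi_3,\ldots),\ \mathcal L(D_1\mid D_2,D_3,\ldots)\big).\tag{2.2}$$
The first law is GP with scale $S_2^{-\gamma}$. The second is the best forecast based on the spacings alone.

**Proposition 2.2.** *The constant $\kappa(\gamma)$ is finite. It is zero for $\gamma\ge-1/2$ and positive for $\gamma<-1/2$. Moreover, $\kappa(-1)=0.5772\ldots$ is Euler's constant.*

For $\gamma<-1/2$, the proof also gives a product formula that determines the second law in (2.2).

## 3 Probabilistic forecasting

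A *forecaster* assigns to each $n\ge3$ a density $\widehat f_n$ on $(0,\infty)$, depending measurably on $X_1,\ldots,X_{n-1}$. It predicts the excess of $X_n$ over $M_{n-1}=\max_{i<n}X_i$, given that this excess is positive. Its cumulative loss and its *regret* are
$$\Lambda_N=\sum_{n=3}^N\mathbf 1\{X_n>M_{n-1}\}\log\frac{f_{M_{n-1}}(X_n-M_{n-1})}{\widehat f_n(X_n-M_{n-1})},\qquad R_N(F)=\mathbb E\,\Lambda_N .$$

Let $Z_1>\cdots>Z_n$ be the ordered values of $X_1,\ldots,X_n$. A record at time $n$ has probability $1/n$ and is independent of these values. Given such a record, $X_n=Z_1$ and the past consists of $Z_2,\ldots,Z_n$ in random order. Hence
$$R_N(F)=\sum_{n=3}^N\frac{r_n(F)}{n},\qquad r_n(F)=\mathbb E\,K(f_{Z_2},\widehat f_n),\tag{3.1}$$
where $\widehat f_n$ is computed from that past. Accordingly, we always label the past observations $Z_2>\cdots>Z_n$. The expected number of records is asymptotic to $\log N$.

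Let $R_N^*$ be the infimum over forecasters of $\sup_{F\in\mathcal F(\gamma,\epsilon)}R_N(F)$. For $0<x\le e^{-e}$ set
$$\omega_\gamma(x)=\begin{cases}x^2,&\gamma>0,\\ x^2\log^2(1/x),&\gamma=0,\\ x^{2+4\gamma},&-1/2<\gamma<0,\\ \log\log(1/x)/\log(1/x),&\gamma=-1/2.\end{cases}$$
Put $\omega_\gamma(x)=\omega_\gamma(e^{-e})$ for larger $x$, so that $\omega_\gamma$ is nondecreasing, and let
$$I_N=\int_1^N\omega_\gamma(\epsilon(v))\,\frac{\mathrm dv}{v}.$$
Our main result is the following.

**Proposition 3.1.** *Let $\gamma\in\mathbb R$ and let $\epsilon$ be an envelope.*

*(i) If $\gamma\ge-1/2$, there are $c,C>0$, depending on $\gamma$ and $\epsilon$, such that for all $N\ge3$*
$$cI_N-C\le R_N^*\le CI_N .$$
*If also $I_N\to\infty$, then for every forecaster there is a fixed $F\in\mathcal F(\gamma,\epsilon)$ with $\limsup_N R_N(F)/I_N\ge c$.*

*(ii) For every $\gamma$, $R_N^*/\log N\to\kappa(\gamma)$. Moreover, every forecaster satisfies*
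$$\sup_{\mu\in\mathbb R,\,\sigma>0}R_N\big(H_\gamma((\cdot-\mu)/\sigma)\big)\ge\kappa(\gamma)\sum_{n=3}^N\frac1n .$$

The proof shows that part (i) remains true with $\mathscr H^2$ in place of $K$ in (3.1). Padoan and Rizzelli (2023, Proposition 2.2) show, under their second order condition, that the GP approximation has squared Hellinger error of order $A^2$. For heavy tails this is also the order of the whole cost of prediction. For $-1/2\le\gamma\le0$ the cost is larger, because the scale at the record is harder to learn.

**Corollary 3.2.** *For an envelope $\epsilon$, the sequence $R_N^*$ is bounded if and only if*
$$\gamma>-1/2\quad\text{and}\quad\int_1^\infty\omega_\gamma(\epsilon(v))\,\frac{\mathrm dv}v<\infty .$$
*Moreover, for any $B>0$:*

*(i) If $\epsilon(v)=Bv^\rho$ with $\rho<0$, then $R_N^*=O(1)$ for $\gamma>-1/2$, $R_N^*\asymp(\log\log N)^2$ for $\gamma=-1/2$, and $R_N^*\sim\kappa(\gamma)\log N$ for $\gamma<-1/2$.*

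*(ii) If $\epsilon(v)=B(1+\log v)^{-\beta}$ with $\beta>0$, and $\gamma>-1/2$, then $R_N^*$ is bounded if and only if*
$$\beta>\beta_\gamma:=\frac1{2+4\min(\gamma,0)}.$$

### 3.1 Frequentist approach

A fitted GP density has infinite divergence from $f_t$ whenever its end-point is too low. We therefore keep its scaling function away from zero and add a small heavy-tailed component. With $d_i=Z_i-Z_{i+1}$, this component is
$$\widehat f_n^{\,0}(x)=\frac{d_2}{(d_2+x)^2}.$$

Call $k$ *admissible at $n$* if $k=16^J$ for an integer $J\ge1$ and $4k\le\sqrt n$. Take the estimators of Pickands (1975),
$$\widehat\gamma=\log_2\frac{Z_k-Z_{2k}}{Z_{2k}-Z_{4k}},\qquad\widehat\sigma=(Z_k-Z_{2k})\frac{\widehat\gamma}{1-2^{-\widehat\gamma}},$$
and extrapolate the scale by
$$\widehat s(z)=\max\{\widehat\sigma+\widehat\gamma(z-Z_k),\ \widehat\sigma/\sqrt k\}.\tag{3.2}$$
The forecast is
$$\widehat f_n^{\,k}(x)=\frac{1-1/k}{\widehat s(Z_2+x)}\exp\Big(-\int_{Z_2}^{Z_2+x}\frac{\mathrm dz}{\widehat s(z)}\Big)+\frac1k\widehat f_n^{\,0}(x).\tag{3.3}$$

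At $\gamma=-1/2$, information on the end-point has to be pooled over many thresholds. We define $\widetilde f_n^{\,k}$ by (3.3), with (3.2) replaced by
$$\widehat s(z)=\max\Big\{\frac{\widehat x-z}2,\ \frac{Z_{4^J}-Z_{4^{J+1}}}{2^J\sqrt J}\Big\},\qquad\widehat x=\frac1J\sum_{j=J}^{2J-1}(2Z_{4^j}-Z_{4^{j+1}}).\tag{3.4}$$

**Proposition 3.3.** *Assume Condition 2.1 with $\gamma\ge-1/2$. Let $k$ be admissible at $n$, and suppose that $|A(v)|\le k^{-1/2}$ for $v\ge n^{1/4}$. Use $\widehat f_n^{\,k}$ if $\gamma>-1/2$ and $\widetilde f_n^{\,k}$ if $\gamma=-1/2$. Then*
$$r_n(F)\le C\,\omega_\gamma(k^{-1/2}),$$
*where $C$ depends only on $\gamma$ and on an upper bound for $|A|$.*

### 3.2 Bayesian approach

The choice of $k$ can be left to Bayes' rule. Given a finite or countable list of positive forecasters with prior weights $\pi_j>0$, their *average* is the mixture whose $j$th weight is proportional to $\pi_j$ times the product of the densities that forecaster $j$ gave to the past record margins. The normalising constants telescope, so that
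$$\Lambda_N\le\Lambda_N^{(j)}+\log(1/\pi_j)\quad\text{for every }j.\tag{3.5}$$
This device is standard (e.g. Cesa-Bianchi and Lugosi, 2006, Ch. 9). Northrop et al. (2017) also average over thresholds according to predictive performance.

Let $\widehat f^{(\mathrm B)}$ be the average, with any fixed positive prior weights, of the following forecasters. Each uses $\widehat f_n^{\,0}$ until $n$ is large enough for its definition to apply.

(a) For each rational $q>0$, the forecaster $\widehat f_n^{\,k}$ with the largest admissible $k\le(\log n)^q$.

(b) One forecaster that restarts at the times $n_j=2^{2^j}$. For $n_j\le n<n_{j+1}$ it averages, from equal weights, $\widehat f^{\,0}$ and all the $\widehat f^{\,k}$ and $\widetilde f^{\,k}$ with $k$ admissible at $n_j$.

(c) For each $\psi(z_1,z_3,z_4,\ldots)$ that is a polynomial with rational coefficients in finitely many of the variables $z_i/(1+z_i)$, the forecaster
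$$\widehat f_n^{\,\psi}(x)\propto\widehat f_n^{\,0}(x)\exp\psi(x/d_2,\,d_3/d_2,\,d_4/d_2,\ldots).$$

The forecasters in (c) use a fixed number of order statistics, as in Müller and Wang (2017). The construction is equivariant under changes of location and scale, and involves neither $\gamma$ nor $\epsilon$.

**Proposition 3.4.** *The forecaster $\widehat f^{(\mathrm B)}$ has the following properties.*

*(i) For every $\gamma\in\mathbb R$ and every envelope, $\sup_{\mathcal F(\gamma,\epsilon)}R_N=(\kappa(\gamma)+o(1))\log N$.*

*(ii) For $\gamma\ge-1/2$ and every envelope, $\sup_{\mathcal F(\gamma,\epsilon)}R_N=O(I_N+(\log\log N)^2)$.*

*(iii) If Condition 2.1 holds with $\gamma>-1/2$ and $A(v)=O((\log v)^{-\beta})$ for some $\beta>\beta_\gamma$, then $R_N(F)$ is bounded and $\Lambda_N$ converges almost surely to a finite limit.*

By Proposition 3.1(i), no forecaster has bounded regret for all the distributions allowed by $\beta=\beta_\gamma$. Part (iii) also controls the coverage of predictive regions.

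**Corollary 3.5.** *Assume the conditions of Proposition 3.4(iii). Let $\mathcal P_n$ be sets depending measurably on the past, with $\int_{\mathcal P_n}\widehat f_n^{(\mathrm B)}=1-\alpha$. Then*
$$\mathbb E\sum_{n\ge3}\mathbf 1\{X_n>M_{n-1}\}\Big(\int_{\mathcal P_n}f_{M_{n-1}}-(1-\alpha)\Big)^2<\infty .$$
*In particular, the true coverage tends to $1-\alpha$ almost surely along the records.*

## 4 Examples

**Example 4.1.** The normal, gamma and Weibull laws, taken above a fixed level inside their support, have $\gamma=0$ and $A(v)=O(1/\log v)$. The Student and Fréchet laws have $\gamma>0$ and a polynomially decreasing rate function. For all of them, $\widehat f^{(\mathrm B)}$ predicts the entire sequence of records above that level at a finite expected cost. For uniform data its regret is asymptotic to $0.5772\ldots\times\log N$, by equivariance and Propositions 3.1(ii) and 3.4(i).

**Example 4.2.** The observations that are not records are essential for short tails. Let $F=H_\gamma(\cdot-\mu)$, with $\gamma<0$ known and $\mu$ uniform on $(0,1)$. Given $\mu$, the $m$th record value $X^{(m)}$ is distributed as $\mu+(e^{\gamma S_m}-1)/\gamma$. Suppose a forecaster sees only the record values. Its average regret on records $2,\ldots,m$ is at least the mutual information between these records and $\mu$, given $X^{(1)}$. With $h$ denoting differential entropy, this is at least
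$$h(\mu\mid X^{(1)})-h(e^{\gamma S_m}/\gamma)=|\gamma|m-O(\log m).$$
For $-1/2<\gamma<0$, access to the other observations therefore turns a linear regret into a bounded one.

**Example 4.3.** For the Milan temperatures above 34 °C, Padoan and Rizzelli (2023) report two fits of $(\sigma,\gamma)$, namely $(1.65,-0.34)$ and $(1.59,-0.29)$. The two scales differ by 4%. At the record of 38.3 °C, threshold stability turns them into 0.19 and 0.34. This kind of amplification produces the exponent $2+4\gamma$, which is about 0.7 to 0.8 for these fits.

## 5 Conclusion

For i.i.d. data under Condition 2.1, the minimax cost per record vanishes if and only if $\gamma\ge-1/2$. The total cost is finite exactly in the cases described by Corollary 3.2.

We have not determined the constants in Proposition 3.1(i), or whether the term $(\log\log N)^2$ in Proposition 3.4(ii) can be removed. Among the positive values of $\kappa$, we know a closed form only at $\gamma=-1$. The forecaster $\widehat f^{(\mathrm B)}$ was designed for the asymptotic theory, and its behaviour in moderate samples remains to be studied.

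## Supplementary material

### A.1 Preliminaries

The letters $c$ and $C$ denote positive constants that may change from line to line. We use the representation
$$Z_i=V(Y_i),\qquad Y_i=\log\frac{S_{n+1}}{S_i}=\sum_{j=i}^n\frac{E_j}j,$$
where the $E_j=j\log(S_{j+1}/S_j)$ are independent standard exponential variables. The variable $T=Y_1-Y_k$ is independent of $(Y_k,\ldots,Y_n)$ and is distributed as the maximum of $k-1$ standard exponentials. Hence, for fixed $\theta_0<1$,
$$\mathbb P(T>t)\le ke^{-t},\qquad\mathbb Ee^{\theta T}=\prod_{j<k}(1-\theta/j)^{-1}\le Ck^\theta\quad(0\le\theta\le\theta_0).\tag{A.1}$$

Let $\phi(x)=x-1-\log x$. Since $\phi\ge0$ and $\phi(x)+\phi(1/x)=(x-1)^2/x$,
$$\phi(x)\le x(1/x-1)^2\le x+1/x.\tag{A.2}$$
We need two standard identities for hazard rates.

**Lemma A.1.** *Let $f$ and $g$ be densities on $(t,\infty)$, with survival functions $\overline F,\overline G$ and scaling functions $s=\overline F/f$ and $\tilde s=\overline G/g$. Suppose that $s$ and $\tilde s$ are positive and continuous on $[t,x^*)$, where $x^*$ is the end-point of $f$. Then*
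$$K(f,g)=\int_t^{x^*}\phi(s/\tilde s)f,\qquad\mathscr H^2(f,g)=\int_t^{x^*}(s^{-1/2}-\tilde s^{-1/2})^2(\overline F\,\overline G)^{1/2},$$
*the first identity holding whenever its right side is finite.*

*Proof.* We have $\log(f/g)(x)=-\log(s/\tilde s)(x)+\int_t^x(1/\tilde s-1/s)$. By Fubini's theorem, the last term has mean $\int(s/\tilde s-1)f$ under $f$. For the second identity, expand the square. The cross term gives $-2\int\sqrt{fg}$. The remaining terms form the derivative of $-2(\overline F\,\overline G)^{1/2}$ and integrate to 2. ∎

Since $\log V'$ is Lipschitz, we have $d_i/V'(Y_2)=(E_i/i)e^{O(E_i)}$ for $i=1,2$. Also $f_{Z_2}(d_1)=e^{-E_1}/V'(Y_1)$. Therefore
$$\Big|\log\frac{f_{Z_2}(d_1)}{\widehat f_n^{\,0}(d_1)}\Big|\le C(1+E_1+E_2+|\log E_1|+|\log E_2|).\tag{A.3}$$
In particular, $K(f_{Z_2},\widehat f_n^{\,0})$ has a bounded second moment.

### A.2 Proof of Proposition 3.3

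Put $\eta=k^{-1/2}$ and abbreviate $s=s(Z_1)$ and $\widehat s=\widehat s(Z_1)$. Let $\mathcal G$ be an event determined by $Z_2,\ldots,Z_n$, with $\mathbb P(\mathcal G^c)\le Ck^{-4}$. Bound (3.3) below by its first term on $\mathcal G$ and by its second term on $\mathcal G^c$. Lemma A.1, (A.3) and the Cauchy–Schwarz inequality give
$$r_n\le\mathbb E[\phi(s/\widehat s);\mathcal G]+C/k.\tag{A.4}$$
We always have $r_n\le C+\log k$, so we may assume that $k$ is large.

The number of $Y_i$ above $\frac14\log n$ is binomial with mean $n^{3/4}$, while $4k\le\sqrt n$. Thus $\mathcal G_0=\{Y_{4k}\ge\frac14\log n\}$ fails with probability $O(k^{-4})$. On $\mathcal G_0$, (2.1) gives $|s'(z)-\gamma|\le\eta$ for $Z_{4k}\le z<x^*$.

**The case $\gamma>-1/2$.** Put $\tau_1=Y_k-Y_{2k}$, $\tau_2=Y_{2k}-Y_{4k}$ and
$$W=1+\sqrt k\,(|\tau_1-\log2|+|\tau_2-\log2|).$$
Each moment of $W$ is bounded, by Rosenthal's inequality. We may therefore take $\mathcal G=\mathcal G_0\cap\{W\le k^{1/4}\}$. On this event, with $\sigma=s(Z_k)$,
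$$Z_k-Z_{2k}=\sigma\int_0^{\tau_1}e^{-\gamma u+O(\eta)}\mathrm du,\qquad Z_{2k}-Z_{4k}=\sigma\int_{\tau_1}^{\tau_1+\tau_2}e^{-\gamma u+O(\eta)}\mathrm du .$$
Consequently $|\widehat\gamma-\gamma|+|\widehat\sigma/\sigma-1|\le C\eta W$.

We also have $|s-\sigma-\gamma(Z_1-Z_k)|\le\eta(Z_1-Z_k)$. The maximum in (3.2) adds at most $\eta\widehat\sigma$ to the error, so
$$|\widehat s/s-1|\le C\eta WU,\qquad U:=\frac{\sigma+Z_1-Z_k}s\le e^{(\eta-\gamma)T}+\int_0^Te^{(\eta-\gamma)u}\mathrm du.\tag{A.5}$$
Here $T=Y_1-Y_k$ is independent of $W$ and $\mathcal G$.

If $\gamma>0$, then $U\le C$, and hence $\widehat s\ge s/2$ on $\mathcal G$. By (A.2), the expectation in (A.4) is $O(\eta^2)$.

If $\gamma=0$, then $U\le(1+T)e^{\eta T}$. By (A.1) and (A.2), the event $\widehat s\ge s/2$ contributes $O(\eta^2\log^2k)$. On its complement, (A.5) forces $T\ge ck^{1/4}$, and $\phi(s/\widehat s)\le s/\widehat s\le C\sqrt k\,e^{\eta T}$. This contributes $O(1/k)$, by (A.1) and the Cauchy–Schwarz inequality.

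If $-1/2<\gamma<0$, then $Z_1-Z_k\le C\sigma$. Hence $|\widehat s-s|\le C\eta W\sigma\le CW\widehat s$, and so $s/\widehat s\le CW$. By (A.2) and (A.5),
$$\phi(s/\widehat s)\le C\eta^2W^3e^{2(\eta-\gamma)T}.$$
Since $-2\gamma<1$ and $k^\eta$ is bounded, (A.1) bounds the expectation by $C\eta^2k^{-2\gamma}=C\eta^{2+4\gamma}$.

**The case $\gamma=-1/2$.** Now $\eta=4^{-J}$. Put $\sigma_j=s(Z_{4^j})$ and $\theta_j=Y_{4^j}-Y_{4^{j+1}}-\log4$. For $J\le j<2J$, the variables $2^j\theta_j$ are independent, with means $O(2^{-j})$ and bounded moments of each order. Hence
$$W=1+J^{-1/2}\Big|\sum_{j=J}^{2J-1}2^j\theta_j\Big|$$
has bounded moments. By Markov's inequality we may take
$$\mathcal G=\mathcal G_0\cap\{|\theta_j|\le2^{-3j/4}\text{ for }J\le j<2J\}.$$

On $\mathcal G$ we have $x^*-z=(2+O(\eta))s(z)$ for $Z_k\le z<x^*$, and $\sigma_{j+1}=2\sigma_je^{\theta_j/2+O(\eta)}$. It follows that
$$\sigma_j=\sigma_J2^{j-J}(1+O(2^{-3J/4})),\qquad2Z_{4^j}-Z_{4^{j+1}}-x^*=\sigma_j\big(2\theta_j+O(\theta_j^2+\eta)\big).$$
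Averaging over $j$ gives
$$\frac{\widehat x-x^*}{\sigma_J2^{-J}}=\frac2J\sum_{j=J}^{2J-1}2^j\theta_j+O(1/J).$$

Set $\nu=\sigma_J2^{-J}J^{-1/2}$ and $U=\nu/s$. Then $|\widehat x-x^*|\le CW\nu$, and the second term of the maximum in (3.4) is of exact order $\nu$. Thus $|\widehat s-s|\le C(W\nu+\eta s)$ and $s/\widehat s\le CW$. The two bounds in (A.2) yield
$$\phi(s/\widehat s)\le CW^3\{\eta^2+\min(U^2,U)\}.$$

On $\mathcal G$ we have $U\le\overline U:=J^{-1/2}2^{-J}e^{(1/2+\eta)T}$, where now $T=Y_1-Y_{4^J}$ is independent of $W$. By (A.1) and the boundedness of $J\eta$,
$$\mathbb P(\overline U>x)\le C(x\sqrt J)^{-2/(1+2\eta)}.$$
This is at most $C/(Jx^2)$ for $J^{-1/2}\le x\le1$, and at most $C/(Jx^{3/2})$ for $x\ge1$. Integration gives $\mathbb E\min(\overline U^2,\overline U)\le C\log J/J\le C\omega_{-1/2}(\eta)$. ∎

### A.3 The upper bounds in Propositions 3.1 and 3.4

**Proposition 3.1(i) and Proposition 3.4(ii).** For $n_j\le n<n_{j+1}$, use the forecast of Proposition 3.3 with the largest $k\le\epsilon(n_j^{1/4})^{-2}$ that is admissible at $n_j$. For the finitely many $j$ without such a $k$, use $\widehat f^{\,0}$. Since $n_j>\sqrt n$, uniformly over the class
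$$r_n\le C\omega_\gamma(\epsilon(n^{1/8}))+C\omega_\gamma(n^{-1/8}).$$
In (3.1), the first term contributes at most $CI_N$, by monotonicity and a change of variable. The second has a bounded contribution if $\gamma>-1/2$. If $\gamma=-1/2$, it is at most a constant times the first, because $\log(1/\epsilon(v))=O(\log v)$. As $I_N\ge I_3>0$, this proves $R_N^*\le CI_N$.

Forecaster (b) averages at most $2^{j+1}$ forecasters between $n_j$ and $n_{j+1}$, including the one just chosen. By (3.5), its extra loss in that period is at most $(j+1)\log2$. Summing over $j\le\log_2\log_2N$ and applying (3.5) once more proves Proposition 3.4(ii).

**Proposition 3.4(iii).** Choose a rational $q\in(2\beta_\gamma,2\beta)$. Proposition 3.3 applies to the corresponding forecaster (a) for all large $n$, and gives
$$r_n\le C(\log n)^{-q/(2\beta_\gamma)}(\log\log n)^2 .$$
The earlier terms are finite by (A.3). Hence $\sum r_n/n<\infty$, and (3.5) shows that the regret of $\widehat f^{(\mathrm B)}$ is bounded.

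The process $e^{-\Lambda_N}$ is a nonnegative supermartingale with mean at most one. Thus $\Lambda_N$ converges almost surely in $(-\infty,\infty]$, and $\mathbb E|\Lambda_N|\le R_N+2$. The limit is finite by Fatou's lemma.

**Proposition 3.4(i) and Proposition 3.1(ii).** Put $\zeta_i=D_i/D_2$ and $\boldsymbol\zeta=(\zeta_3,\zeta_4,\ldots)$. By the strong law of large numbers,
$$k^\gamma\sum_{i=k}^{2k-1}\zeta_i\longrightarrow\frac1{D_2}\int_1^2u^{-\gamma-1}\mathrm du\quad\text{almost surely}.$$
So $\boldsymbol\zeta$ determines $D_2,D_3,\ldots$. Writing $P_\xi=\mathcal L(\zeta_1\mid\xi_2,\xi_3,\ldots)$, we obtain
$$\kappa(\gamma)=\mathbb E\,K\big(P_\xi,\mathcal L(\zeta_1\mid\boldsymbol\zeta)\big).\tag{A.6}$$

Let $F$ vary arbitrarily with $n$ in $\mathcal F(\gamma,\epsilon)$. Uniformly over the class, $V'(y+u)/V'(y)\to e^{\gamma u}$ as $y\to\infty$, locally uniformly in $u$. Hence $d_i/V'(\log S_{n+1})\to D_i$ almost surely, and $d_2f_{Z_2}(d_1)$ converges to the density of $P_\xi$ at $\zeta_1$.

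Let $q_0(z)=(1+z)^{-2}$. By (A.3), the boundedness of $\psi$ and dominated convergence, the risk $r_n$ of $\widehat f^{\,\psi}$ converges, uniformly over the class, to
$$r(\psi)=\mathbb EK(P_\xi,q_0)-\mathbb E\psi(\zeta_1,\boldsymbol\zeta)+\mathbb E\log\int e^{\psi(z,\boldsymbol\zeta)}q_0(z)\,\mathrm dz,$$
where the first term is finite.

Let $P$ be the law of $(\zeta_1,\boldsymbol\zeta)$, and let $P'$ be the product of $q_0$ and the law of $\boldsymbol\zeta$. The chain rule gives $\mathbb EK(P_\xi,q_0)=\kappa(\gamma)+K(P,P')$. In particular, $\kappa(\gamma)<\infty$. By Jensen's inequality,
$$r(\psi)\le\kappa(\gamma)+K(P,P')-\Big\{\int\psi\,\mathrm dP-\log\int e^\psi\mathrm dP'\Big\}.$$
The Donsker–Varadhan formula states that, on a Polish space, the supremum of the expression in braces over bounded continuous $\psi$ is $K(P,P')$ (Dupuis and Ellis, 1997, Lemma 1.4.3). We apply it on the compact space $[0,\infty]^{\mathbb N}$. There the functions in (c) are uniformly dense, by the Stone–Weierstrass theorem. Thus $\inf_\psi r(\psi)\le\kappa(\gamma)$. By (3.1) and (3.5), the forecaster $\widehat f^{(\mathrm B)}$ satisfies
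$$\limsup_{N\to\infty}\ \sup_{\mathcal F(\gamma,\epsilon)}\frac{R_N}{\log N}\le\kappa(\gamma).$$
The matching lower bound is proved next. ∎

### A.4 The lower bound in Proposition 3.1(ii)

This is an invariance argument of Hunt–Stein type; see Liang and Barron (2004) for such arguments in predictive density estimation. Let $\log\sigma$ and $\mu$ be independent and uniform on $[-L,L]$ and $[-e^{2L},e^{2L}]$, respectively. Write
$$Z_i=\mu+\sigma Z_i^0,\qquad Z_i^0=\frac{(S_{n+1}/S_i)^\gamma-1}\gamma .$$
Then $d_i/d_2=\zeta_i$ exactly, and the true predictive law of $d_1/d_2$ is $P_\xi$.

Apart from an independent ordering, the past is equivalent to $\boldsymbol\zeta_n=(\zeta_3,\ldots,\zeta_{n-1})$ together with
$$G=\big(\mu+\sigma Z_2^0,\ \log\sigma+\log(Z_2^0-Z_3^0)\big).$$
The conditional law minimises the expected logarithmic loss. Therefore the prior mean of $r_n$ is at least $\mathbb EK(P_\xi,\mathcal L(\zeta_1\mid\boldsymbol\zeta_n,G))$.

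Given $(S_i)$, the total variation distance between the laws of $G$ and $(\mu,\log\sigma)$ is at most
$$e^{-L}|Z_2^0|+L^{-1}|\log(Z_2^0-Z_3^0)|.$$
For fixed $n$ and $L\to\infty$, the joint law of $(S_i)$ and $G$ thus approaches a product law in total variation. Hence $\mathcal L(\zeta_1\mid\boldsymbol\zeta_n,G)$ converges in probability, in total variation, to $\mathcal L(\zeta_1\mid\boldsymbol\zeta_n)$. By the lower semicontinuity of $K$ and Fatou's lemma, the lower limit of the prior mean of $r_n$ is at least
$$\mathbb EK\big(P_\xi,\mathcal L(\zeta_1\mid\boldsymbol\zeta_n)\big)\ge\kappa(\gamma).$$
The last inequality follows from (A.6), because $\boldsymbol\zeta_n$ is a function of $\boldsymbol\zeta$. The prior does not depend on $n$, so we may sum over $n\le N$ in (3.1). ∎

### A.5 The lower bounds in Proposition 3.1(i)

We use a hypercube of distributions, in the manner of Assouad (1983). Each coordinate perturbs $A$ on one block of levels and impairs the forecasts during one window of time.

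**Construction.** Let $\chi(u)=(1-|2u-1|)_+$. Starting from a large $b_1$, set
$$\eta_j=\epsilon(e^{2b_j}),\qquad b_{j+1}=b_j+m_j .$$
The block lengths $m_j$, and lags $\ell_j$, are as follows.

| Index | $m_j$ | $\ell_j$ |
|---|---|---|
| $\gamma>0$ | $1$ | $-1$ |
| $\gamma=0$ | $c_0\log(1/\eta_j)$ | $m_j+2$ |
| $-1/2<\gamma<0$ | $1$ | $2\log(1/\eta_j)$ |
| $\gamma=-1/2$ | $1$ | $2\log(1/\eta_j)-\log\log(1/\eta_j)$ |

Since $\log(1/\eta_j)\le Cb_j$, we can fix $c_0\in(0,1]$ so that $1\le m_j\le b_j$ whenever $b_1$ is large. Increasing $b_1$ makes all the $\eta_j$ as small as required below.

For $\mathbf e\in\{0,1\}^{\mathbb N}$, define $F_{\mathbf e}$ by $V(0)=0$, $V'(0)=1$ and
$$\frac{V''(y)}{V'(y)}=\gamma+\sum_je_j\eta_j\,\chi\Big(\frac{y-b_j}{m_j}\Big).$$
As $b_{j+1}\le2b_j$, every $F_{\mathbf e}$ belongs to $\mathcal F(\gamma,\epsilon)$. The $j$th *window* consists of the $n$ with $b_j+\ell_j\le\log n<b_{j+1}+\ell_j$. The windows are disjoint because $\ell_j$ is nondecreasing.

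Fix $j$ and all the other coordinates, and drop the subscript $j$. Let $F_0$ and $F_1$ correspond to the two values of $e_j$. We claim that, for $n$ in the window and $\log n-1\le y\le\log n$,
$$nK(F_0,F_1)\le C,\qquad\mathscr H^2(f_{0,t},f_{1,t})\ge c\,\omega_\gamma(\eta)\quad\text{at }t=V_0(y).\tag{A.7}$$

Put $\Delta=\log(V_1'/V_0')$. It vanishes up to $b$, increases on the block with slope at most $\eta$, and equals $\eta m/2$ afterwards. Define $\lambda$ by $V_1(\lambda(w))=V_0(w)$, so that $b\le\lambda(w)\le w$ for $w\ge b$. The ratio of the two scaling functions at $V_0(w)$ is
$$\varrho(w)=\frac{V_1'(\lambda(w))}{V_0'(w)}=\frac1{\lambda'(w)},$$
and $\varrho=1$ up to $b$. Lemma A.1 gives
$$K(F_0,F_1)\le e^{-b}\int_0^\infty\phi(1/\varrho(b+u))e^{-u}\mathrm du.\tag{A.8}$$
If $\varrho\ge1$ on $[y,y']$, then $\lambda(w)-\lambda(y)\le w-y$ there, and the lemma also gives
$$\mathscr H^2(f_{0,t},f_{1,t})\ge\int_y^{y'}(1-\varrho(w)^{-1/2})^2e^{-(w-y)}\mathrm dw.\tag{A.9}$$
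Note that $\gamma\le V_i''/V_i'\le\gamma+\eta$ on $[b,\infty)$. Below we write $w=b+u$ and $\lambda=\lambda(w)$.

**Proof of (A.7) for $\gamma\ge0$.** The function $V_0'$ is nondecreasing, so
$$(w-\lambda)V_0'(\lambda)\le V_1(\lambda)-V_0(\lambda)=\int_b^\lambda V_0'(e^\Delta-1)\le2u\Delta(\lambda)V_0'(\lambda).$$
Since $\log\varrho(w)=\Delta(\lambda)-\int_\lambda^wV_0''/V_0'$, we get
$$w-\lambda\le2u\Delta(\lambda),\qquad\{1-2(\gamma+\eta)u\}\Delta(\lambda)\le\log\varrho(w)\le\Delta(\lambda).\tag{A.10}$$
Thus $|\log\varrho(w)|$ is at most $C\eta u(1+u)$, and also at most $(1+u)/2$. The inequality $\phi(e^x)\le x^2e^{|x|}$ and (A.8) give $K(F_0,F_1)\le C\eta^2e^{-b}$. In the window $n\le Ce^b\eta^{-2}$, which proves the first claim.

If $\gamma>0$, then $b-2\le y\le b$. Put $u_0=\min\{1,1/(8\gamma)\}$. By (A.10), $\varrho\ge1$ up to $b+u_0$, and $\log\varrho\ge c\eta$ for $u_0/2\le u\le u_0$. Then (A.9) is at least $c\eta^2$.

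If $\gamma=0$ and $w\in[y,y+1]$, then $m+1\le u\le2m+3$. Since $\eta m^2$ is small, (A.10) gives $\lambda\ge b+m$ and $\log\varrho(w)\ge\eta m/4$. Then (A.9) is at least $c\eta^2m^2$.

**Proof of (A.7) for $\gamma=-a$, $0<a\le1/2$.** We may assume $\eta\le a/2$. We have
$$\int_\lambda^wV_1'=V_1(w)-V_0(w)=\int_b^wV_0'(e^\Delta-1).$$
This quantity is at most $C\eta V_0'(b)$, and it is at least $c\eta V_0'(b)$ when $u\ge1$. The difference $V_1'(\lambda)-V_1'(w)$ lies between $a/2$ and $a$ times this quantity. Moreover,
$$0\le V_1'(w)-V_0'(w)\le\eta V_0'(b),\qquad e^{(a-\eta)u}\le V_0'(b)/V_0'(w)\le e^{au}.$$
Therefore
$$0\le\varrho(w)-1\le C\eta e^{au}\quad(u\ge0),\qquad\varrho(w)-1\ge c\eta e^{au}\quad(1\le u\le1/\eta).$$

By (A.2) and (A.8),
$$K(F_0,F_1)\le Ce^{-b}\int_0^\infty\min(\eta^2e^{2au},\eta e^{au})e^{-u}\mathrm du\le Ce^{-b-\ell},$$
since the integral is $O(\eta^2)$ for $a<1/2$ and $O(\eta^2\log(1/\eta))$ for $a=1/2$. This is the first claim.

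Next, $|y-b-\ell|\le1$. With $\delta=\eta e^{a\ell}$, inequality (A.9) gives
$$\mathscr H^2(f_{0,t},f_{1,t})\ge c\int_0^\ell\min(1,\delta^2e^{2au})e^{-u}\mathrm du .$$
For $a<1/2$ this is at least $c\delta^2=c\eta^{2-4a}$. For $a=1/2$ it is at least $c\delta^2\log(1/\delta)$, with $\delta^2=1/\log(1/\eta)$. This completes the proof of (A.7).

**Summation.** Let $P_i$ be the law under $F_i$ of the past, given a record at time $n$. It is obtained from a sample of size $n$ by deleting the maximum and shuffling the rest. Hence $K(P_0,P_1)\le nK(F_0,F_1)\le C$.

The event $\mathcal E=\{V_0(\log n-1)\le Z_2\le V_0(\log n)\}$ has $P_0$-probability bounded away from zero, because $ne^{-Y_2}\to S_2$. The positive part of $\log(\mathrm dP_0/\mathrm dP_1)$ has $P_0$-mean at most $C+1$. Markov's inequality therefore gives $\int_{\mathcal E}\min(\mathrm dP_0,\mathrm dP_1)\ge c$. By $K\ge\mathscr H^2$ and the triangle inequality, every forecaster satisfies
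$$r_n(F_0)+r_n(F_1)\ge\frac12\int_{\mathcal E}\mathscr H^2(f_{0,Z_2},f_{1,Z_2})\min(\mathrm dP_0,\mathrm dP_1)\ge c\,\omega_\gamma(\eta_j).$$

Call the right side $a_n$, and set $a_n=0$ outside the windows. If the $e_j$ are independent fair coin tosses, then $\min\{r_n(F_{\mathbf e}),a_n\}$ has mean at least $a_n/2$.

The sum of $1/n$ over the $j$th window is at least $m_j/2$, and $b_{j+1}+\ell_j\le Cb_j$. By monotonicity, for large $N$,
$$\Sigma_N:=\sum_{n\le N}\frac{a_n}n\ge c\int_{b_1}^{(\log N)/C}\omega_\gamma(\epsilon(e^{2y}))\,\mathrm dy\ge cI_N-C .$$
The mean of $R_N(F_{\mathbf e})$ is at least $\Sigma_N/2$, which proves the minimax lower bound.

Finally, the variables $\Sigma_N^{-1}\sum_{n\le N}\min\{r_n(F_{\mathbf e}),a_n\}/n$ lie in $[0,1]$ and have mean at least $1/2$. By the reverse Fatou lemma, their upper limit is at least $1/2$ for some $\mathbf e$. This gives the assertion about a fixed $F$. ∎

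### A.6 Proofs of Proposition 2.2 and the corollaries

Finiteness of $\kappa$ was shown in Section A.3. For $\gamma\ge-1/2$, Proposition 3.1 gives
$$\kappa(\gamma)\sum_{n=3}^N\frac1n\le CI_N=o(\log N),$$
so $\kappa(\gamma)=0$.

For $\gamma<-1/2$, put $\alpha=-1/\gamma\in(0,2)$, $B_i=S_i^{1/\alpha}$ and $z_i=B_i-B_2$. Then $D_i=\alpha(B_{i+1}-B_i)$, so conditioning on $D_2,D_3,\ldots$ is the same as conditioning on $z_3,z_4,\ldots$. The vector $(S_2,\ldots,S_k)$ has density $s_2e^{-s_k}$ on $0<s_2<\cdots<s_k$. Given $z_3,\ldots,z_k$, the density of $B_2$ is therefore proportional to $w^{2\alpha-1}L_k(w)$, where
$$L_k(w)=\exp\{z_k^\alpha-(z_k+w)^\alpha\}\prod_{i=3}^k(1+w/z_i)^{\alpha-1}.$$
Locally uniformly in $w$,
$$\log L_k(w)=w\Big\{(\alpha-1)\sum_{i=3}^k\frac1{z_i}-\alpha z_k^{\alpha-1}\Big\}+(\alpha-1)\sum_{i=3}^k\Big\{\log\Big(1+\frac w{z_i}\Big)-\frac w{z_i}\Big\}+O(z_k^{\alpha-2}).$$

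Almost surely, $z_i=i^{1/\alpha}(1+O(i^{-1/2}\log i))$. Since $1/\alpha>1/2$, the second sum converges and the remainder tends to zero. For the same reason, replacing $z_i$ by $i^{1/\alpha}$ changes the first expression in braces by a convergent sequence. The resulting deterministic expression converges, by comparison of the sum with an integral. Hence $L_k$ converges locally uniformly to a positive function $L_\infty$.

By martingale convergence, the conditional laws of $B_2$ converge weakly, almost surely, to its law given all the $z_i$. Testing against continuous functions with compact support shows that this law has density proportional to $w^{2\alpha-1}L_\infty(w)$ on $(0,\infty)$.

The second law in (2.2) is the corresponding mixture of GP laws with scale $w$ and index $\gamma$, so it has unbounded support. The first law has bounded support. They differ almost surely, and $\kappa(\gamma)>0$.

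If $\gamma=-1$, the first law is uniform on $(0,S_2)$. The $D_i$ are independent standard exponential variables, so the second law is standard exponential. Hence $\kappa(-1)=1-\mathbb E\log S_2$, which is Euler's constant.

Corollary 3.2 follows from Propositions 2.2 and 3.1 by evaluating $I_N$. At $\gamma=-1/2$, every envelope satisfies $\omega_\gamma(\epsilon(e^y))\ge c(\log y)/y$ for large $y$, so that $I_N\to\infty$. For Corollary 3.5, Pinsker's inequality bounds each squared coverage error by $\frac12K(f_{M_{n-1}},\widehat f_n^{(\mathrm B)})$. The expectation is therefore at most $\frac12\sup_NR_N(F)$. ∎
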